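\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\Cons}{\textnormal{\textsc{Cons}}_{\cF}}
\newcommand{\CoT}[1]{#1^{\mathsf{CoT}\text{-}T}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\sur}{sur}
\DeclareMathOperator{\poly}{poly}

\title{Efficient Chain-of-Thought Learning with\\ Alphabet-Independent Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
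\maketitle

\begin{abstract}
We study how many chains of thought are needed to learn a time-invariant next-token generator efficiently, given a consistency oracle for the base class. Existing efficient learners pay a factor $\log|\Sigma|$ in the alphabet size, and the statistically optimal learner builds a graph that can be exponential in the generation length $T$. We remove the alphabet from the efficient bound. For a base class of DS dimension $d$ and Natarajan dimension $N\le d$, and any $\gamma\in(0,1]$, our learner uses $O((d+N^2/\gamma+\log(1/\delta))/\varepsilon)$ chains. It makes $(|\Sigma|T)^{1+\gamma}$ oracle calls, up to factors independent of $\Sigma$ and $T$. The exponent of $|\Sigma|$ is sharp: with $|\Sigma|^{1-\gamma}$ calls, $\Omega(\gamma d\log|\Sigma|/\varepsilon)$ chains can be necessary. We also attain the optimal sample complexity with a number of calls that is polynomial of degree $O(N)$.
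\end{abstract}

\section{Introduction}

An autoregressive model answers a prompt by running one next-token generator for $T$ steps. \citet{joshi} showed that when the intermediate tokens are visible in training, learning such a model is easy in two senses. It takes a single call to a consistency oracle for the base class, and the number of chains needed grows only like $N\log(T|\Sigma|N)$. Here $N$ is the Natarajan dimension of the base class and $\Sigma$ is the token alphabet (their Theorems 3.4 and 3.6 and Corollary B.6). They asked whether the dependence on $\log T$ can be resolved, and singled out the dependence on $\log|\Sigma|$ as the more significant question.

The first question has been answered. \citet{hmm} removed the dependence on $T$. \citet{li} then obtained the optimal rate, which is linear in the DS dimension and involves neither $T$ nor $|\Sigma|$, but with an intractable learner. \citet{alm} restored efficiency by bagging. Their rate is linear in the Graph dimension, which can exceed the DS dimension by a factor of order $\log|\Sigma|$. They also explain that voting over generators from the class cannot close this gap. For efficient learners, the alphabet dependence has therefore remained.

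We show that it can be removed. Our learner uses the same oracle, runs in polynomial time, and has a sample complexity that depends on neither $T$ nor $|\Sigma|$. It asks the oracle whether the training data would stay consistent if a few tokens were changed, and uses the answers to narrow down the possible chains on a new prompt. The number of calls is nearly linear in $|\Sigma|$, and we prove that this is necessary. The price is an additive $N^2$ in the sample complexity, which we do not know how to avoid in polynomial time.

Section~\ref{sec:setting} fixes the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:menu} describes the learner. Complete proofs are in the appendices.

\section{Chain-of-Thought Learning with a Consistency Oracle}\label{sec:setting}

Let $\Sigma$ be an alphabet of $k\ge2$ tokens, and let $\cF\subseteq\Sigma^{\Sigma^*}$ be a base class of generators. Starting from a prompt $x$ and replacing the current string $u$ by $uf(u)$ a total of $T$ times gives the \emph{chain} $\CoT{f}(x)$. Its last token is the answer. A chain $z$ contains $T$ pairs (prefix, next generated token), and we write $\ex(z)$ for this set of pairs. We write $[t]=\{1,\dots,t\}$, and $\log$ is the natural logarithm.

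\paragraph{Learning.} There is an unknown $f_*\in\cF$ and an unknown prompt distribution $\cD$. The learner receives chains $z_i=\CoT{f_*}(x_i)$ for independent $x_i\sim\cD$.

\begin{definition}[Learning from chains]
A learner has sample complexity $m(\varepsilon,\delta)$ if the following holds for all $f_*$ and $\cD$. Given $m(\varepsilon,\delta)$ chains, with probability at least $1-\delta$ it returns a predictor $g$ with $\P_{x\sim\cD}(g(x)\ne\CoT{f_*}(x))\le\varepsilon$.
\end{definition}

\citet{joshi} require only the answer to be correct, so our upper bounds apply to their definition. Our lower bound is proved for their definition. Learners may be randomized and improper.

\paragraph{Oracle Complexity.} A finite set of pairs $(u,y)\in\Sigma^*\times\Sigma$ is \emph{feasible} if some $f\in\cF$ has $f(u)=y$ for all of them. The oracle $\Cons$ returns such an $f$, or reports that none exists. Our learners know upper bounds on the dimensions of $\cF$ and otherwise access it only through $\Cons$. The predictor may also call the oracle, and we count the calls made in training together with those made for one prediction.

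\paragraph{Dimensions.} The \emph{Natarajan dimension} of $\cF$ is the largest $n$ for which there are strings $u_1,\dots,u_n$, each with two distinct tokens, such that all $2^n$ choices of tokens are feasible. A \emph{pseudo-cube} is a finite nonempty set of tuples in which every tuple has a neighbor in every direction $i$, that is, another tuple differing from it exactly in coordinate $i$. The \emph{DS dimension} \citep{ds} is the largest $n$ for which the restriction of $\cF$ to some $n$ strings contains a pseudo-cube. The \emph{Graph dimension} $d_G$ is the VC dimension of the sets $\{(u,y):f(u)\ne y\}$, $f\in\cF$.

Throughout, $N$ and $d$ are known upper bounds on the Natarajan and DS dimensions, with $1\le N\le d$. One may always take $N=d$.

\section{Sample and Oracle Complexity for a General Base Class}\label{sec:results}

Table~\ref{tab:main} compares our results with earlier ones. All hidden constants are absolute. The proofs are in Appendix~\ref{app:main}.

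\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
 & Sample complexity & Oracle calls\\ \hline\hline
\citet{joshi} & $N\log(TkN)\log(1/\varepsilon)$ & $1$\\ \hline
\citet{alm} & $d_G=O(N\log k)$ & $O(\log 2T)$\\ \hline
\citet{li} & $d$ & can be exponential in $T$\\ \hline\hline
Theorem~\ref{thm:main} & $d+N^2/\gamma$ & $(kT)^{1+\gamma}\poly(d/(\gamma\varepsilon))$\\ \hline
Theorem~\ref{thm:opt} & $d$ & $(kTd/\varepsilon)^{O(N)}$\\ \hline
Theorem~\ref{thm:lower} (lower bound) & $d\log(k/Q)$ & at most $Q$\\ \hline
\end{tabular}
\caption{Learning from chains over $k=|\Sigma|$ tokens, at constant confidence. Sample complexities are shown up to a factor $\Theta(1/\varepsilon)$.}
\label{tab:main}
\end{table}

\subsection{Removing the Alphabet Size}

\begin{theorem}\label{thm:main}
For every base class $\cF$, length $T$ and $\gamma\in(0,1]$, there is a learner with sample complexity
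\[
m=O\!\left(\frac{d+N^2/\gamma+\log(1/\delta)}{\varepsilon}\right)
\]
that makes at most $(kT)^{1+\gamma}\poly(d/(\gamma\varepsilon))\log(2/\delta)$ calls to $\Cons$. The size of each call and all other work are polynomial in $k$, $T$, $d/(\gamma\varepsilon)$, $\log(2/\delta)$ and the prompt length.
\end{theorem}

A polynomial-time consistency algorithm that is guaranteed only on feasible inputs also decides feasibility: stop it at its time bound and check its output. Taking $\gamma=1$ gives the following.

\begin{corollary}
Suppose that the generators of a family of base classes can be evaluated in polynomial time, and that its consistency problem can be solved in polynomial time. Then the family can be learned from $O((d^2+\log(1/\delta))/\varepsilon)$ chains, in time polynomial in its size parameter, $d$, $k$, $T$, $1/\varepsilon$, $\log(1/\delta)$ and the prompt length.
\end{corollary}

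The dependence on $\varepsilon$ and $\delta$ in Theorem~\ref{thm:main} is optimal, and the whole bound matches that of \citet{li} when $N^2/\gamma=O(d)$. It improves on bagging when $d_G\gg d+N^2$. This requires a large alphabet, $\log k\gg N$, and the gain is then unbounded as $k$ grows. For smaller alphabets our learner simply runs bagging.

If the degree of the polynomial may depend on $N$, the quadratic term disappears.

\begin{theorem}\label{thm:opt}
For every $\cF$ and $T$, there is a learner with sample complexity $O((d+\log(1/\delta))/\varepsilon)$ that makes $(kTd/\varepsilon)^{O(N)}\log(2/\delta)$ calls to $\Cons$.
\end{theorem}

In comparison, the one-inclusion graph used by \citet{li} can have $2^{\Omega(NT)}$ vertices, as it does for the class in Theorem 3.3 of \citet{joshi}.

\subsection{Proof Sketch of Theorem \ref{thm:main}}

Pick some positions in the training chains, and a wrong token for each. Call this set \emph{free} if any subset of the wrong tokens can be substituted without contradicting the remaining chains. A free set has at most $N$ elements. Suppose that a free set is compatible with the test chain and cannot be enlarged. Then it determines the test chain: at each step only the true token keeps the set free, since a second such token would enlarge it.

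There are about $(kT)^N$ candidate sets, so we sample one, adding elements one at a time. We cannot impose compatibility with the unseen test chain, and so must bound the probability that it holds by chance. Before each addition we discard a random number of training chains from a fresh window of size $w$. The logarithm of the number of available choices is monotone across the window and has range about $\log(kT)$. By exchangeability, imposing the test chain would lower it by only about $\log(kT)/w$ in expectation. Over $N$ additions, compatibility therefore has probability $(kT)^{-O(N/w)}$. With $N$ windows of size $N/\gamma$, repeating the experiment $(kT)^{\gamma}$ times gives a short menu that contains the test chain.

We then repeat with wrong tokens taken only from the menu. As the menu shrinks we can afford to add several elements at once, so later rounds need geometrically fewer windows. When the menu is small enough, we finish with an exhaustive search or with one more run of the sampler.

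\subsection{How Many Calls Are Needed?}

\begin{theorem}\label{thm:lower}
Let $d,T,Q\ge1$, $k\ge 8Q+12$ and $\varepsilon\le1/8$. Consider any learner that makes at most $Q$ oracle calls and uses
\[
m\le \frac{d}{16\varepsilon}\left\lfloor\log_2\frac{k}{4Q+6}\right\rfloor
\]
chains. There are a class $\cF$ of DS dimension at most $d$, an implementation of $\Cons$, a target $f_*\in\cF$ and a distribution $\cD$ for which, with probability at least $1/7$, its error on the final answer exceeds $\varepsilon$.
\end{theorem}

Fix $d,T,\varepsilon,\gamma$ and $\delta<1/7$, and let $k$ grow. With $k^{1-\gamma}$ calls, the worst-case sample complexity is of order $\log k$. With $k^{1+\gamma}$ calls, it is bounded.

\section{Shrinking a Menu of Candidate Chains}\label{sec:menu}

The proofs for this section are in Appendix~\ref{app:menu}.

\paragraph{Menus.} A \emph{menu} $M$ assigns to each prompt $x$ a set $M(x)$ of strings that extend $x$ by $T$ tokens. Consider true chains $z_i$ with prompts $x_i$. If $z_i\in M(x_i)$, a \emph{deviation owned by $i$} is a tuple $(i,u,y,a)$ such that $(u,y)\in\ex(z_i)$, $a\ne y$, and $ua$ is a prefix of a member of $M(x_i)$. If $z_i\notin M(x_i)$, then $i$ owns no deviations.

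For a random menu $M$ and an independent test chain $z_0$, put
\[
\miss(M)=\P(z_0\notin M(x_0)),\qquad
\sur(M)=\E\big[(|M(x_0)|-1)\,\mathbf 1\{z_0\in M(x_0)\}\big],
\]
and let $\dev(M)$ be the expected number of deviations owned by $0$. All three average over $M$ as well. Each wrong chain departs from $z_0$ at one place, so
\[
\dev(M)\le\min\{kT,\ \sur(M)\}.
\]

\begin{definition}[Free sets]
Let $P$ be a set of deviations and $A$ a set of indices. A \emph{system} of $(P,A)$ consists of
\begin{itemize}
\item one of the two pairs $(u,y)$ and $(u,a)$, for each $(i,u,y,a)\in P$; and
\item all of $\ex(z_i)$, for each $i\in A$ that owns no element of $P$.
\end{itemize}
The set $P$ is \emph{free over $A$} if all $2^{|P|}$ systems are feasible.
\end{definition}

The empty set is always free, and a set that is free over $A$ is free over every subset of $A$. The strings $u$ in a free set are distinct, since otherwise some system would give two tokens to one string. They are therefore shattered in the Natarajan sense, and so \emph{a free set has at most $N$ elements}.

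\begin{tcolorbox}
\textbf{The sampler.} The parameters are a menu $M$, a block size $b\in[N]$ and a window size $w\ge3$. Put $q=\lfloor N/b\rfloor+1$, $n=(q+1)w$ and $\theta=100N$. The input is a batch $z_1,\dots,z_n$. Start with $P_0=\emptyset$. For stage $j=1,\dots,q$:
\begin{enumerate}
\item Let $a_j=(q+1-j)w$. Draw $t_j$ uniformly from $\{a_j,\dots,a_j+w-1\}$.
\item Consider all sets $U$ of at most $b$ deviations of the batch, disjoint from $P_{j-1}$, such that $P_{j-1}\cup U$ is free over $[t_j]$. Draw one such set $U_j$ with probability proportional to $\theta^{|U_j|}$, and let $P_j=P_{j-1}\cup U_j$.
\end{enumerate}
\textbf{The output of stage $j$ on a prompt $x$.} Start with $u=x$. A token $a$ is \emph{admissible} if $ua$ is a prefix of a member of $M(x)$, and every system of $(P_j,[t_j])$ stays feasible when $(u,a)$ is added. If exactly one token is admissible, append it to $u$. Otherwise abstain. After $T$ tokens, output $u$.
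\end{tcolorbox}

The $t_j$ decrease, so $U=\emptyset$ is always available in Step 2. The next lemma is the main technical step.

\begin{lemma}[One run]\label{lem:run}
Let $z_0,\dots,z_n$ be i.i.d.\ true chains, independent of a random menu $M$. Let $R\ge\max\{e,\ 1+\theta(n+1)\dev(M)\}$. Run the sampler on $z_1,\dots,z_n$, and consider its outputs on $x_0$.
\begin{enumerate}
\item[(i)] Let $\beta\in(0,1]$. With probability at least $1-\miss(M)-12N/(\beta w)$ over $(M,z_0,\dots,z_n)$, the conditional probability that some stage outputs $z_0$ is at least $R^{-\beta}/2$.
\item[(ii)] On an extended probability space there are events $E,E'$ with $\P(E)\le 3N\log R/w$ and $\P(E'\mid z_0)\le0.02$, such that the following holds whenever $z_0\in M(x_0)$. Outside $E$, every stage outputs $z_0$ or abstains. Outside $E\cup E'$, some stage outputs $z_0$.
\end{enumerate}
\end{lemma}

\begin{lemma}[One round]\label{lem:round}
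In the same setting, run the sampler $J=\lceil2R^\beta\log w\rceil$ times independently on the same batch. Let $M'(x)$ be the set of all outputs on $x$. Then $|M'(x)|\le Jq$ for every $x$, and
\[
\miss(M')\le\miss(M)+\frac{13N}{\beta w},\qquad
\sur(M')\le 3Jq\log R\cdot\frac Nw .
\]
\end{lemma}

Iterating these rounds gives a learner that succeeds with good probability on nearly every prompt. Call a randomized learner \emph{$\eta$-reliable} if the following holds for all $f_*$ and $\cD$. The prompts on which it outputs the true chain with probability less than $0.9$, over its sample and its coins, have $\cD$-mass at most $1000\eta$.

\begin{proposition}\label{prop:core}
Let $\eta\in(0,1/2]$ and $\gamma\in(0,1]$. There are $\eta$-reliable learners using
\begin{enumerate}
\item[(i)] $O((d+N^2/\gamma)/\eta)$ chains and $2^{O(N)}(kT)^{1+O(\gamma)}(d/(\gamma\eta))^{O(1)}$ calls;
\item[(ii)] $O(d/\eta)$ chains and $(kTd/\eta)^{O(N)}$ calls.
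\end{enumerate}
Their other work is polynomial in the stated bound on calls and in the prompt length.
\end{proposition}

\section{Discussion and Open Directions}

A consistency oracle suffices for efficient learning from a number of chains that depends only on the DS dimension, the accuracy and the confidence. The factor $\log|\Sigma|$ is the cost of making substantially fewer than $|\Sigma|$ calls.

\paragraph{Relationship to Multiclass Learning.} For $T=1$ the problem is multiclass classification. There, \citet{dg} learn from a yes/no consistency oracle with a sample size polynomial in $N$ and $\log k$. They also show that finite DS dimension does not give oracle-efficient learning over infinite label sets. \citet{ahv} prove lower bounds for aggregations of proper learners. Theorem~\ref{thm:lower} is a quantitative relative of these negative results, and its class is that of \citet{dsbs} with randomly hidden label names. For linear multiclass predictors, \citet{ds} avoid the factor $\log k$ efficiently by a compression scheme specific to that class.

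\paragraph{Origins of the Techniques.} Reducing to a short menu and then predicting with a one-inclusion graph is the strategy of \citet{brukhim}. Choosing the label that keeps a set shattered appears in the active learning algorithms of \citet{hanneke}. Our last step combines the bootstrap leave-one-out argument of \citet{alm} with the prefix averaging of \citet{adenali}. What is new is the windowed sampler, its comparison with a run that sees the test chain, and the schedule of rounds.

\paragraph{Remaining Questions.} Can the term $N^2$ be removed with polynomially many calls? It arises from $N$ stages, each with a window of size $N$, and we have no lower bound showing that it is needed. In particular, we do not know whether a polynomial-time learner can beat $N\log k$ when $\log k\ll N$. It would also be interesting to avoid oracle calls at prediction time, and to treat chains that no generator in the class produces exactly.

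\begin{thebibliography}{99}
\bibitem[Aden-Ali et al.(2023)]{adenali} I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.
\bibitem[Altabaa et al.(2026)]{alm} A.~Altabaa, J.~Lafferty, and O.~Montasser. Optimal autoregressive chain-of-thought learning via bagging. arXiv:2611.21597, 2026.
\bibitem[Asilis et al.(2025)]{ahv} J.~Asilis, M.~M.~H{\o}gsgaard, and G.~Velegkas. Understanding aggregations of proper learners in multiclass classification. ALT, 2025.
\bibitem[Ben-David et al.(1995)]{bchl} S.~Ben-David, N.~Cesa-Bianchi, D.~Haussler, and P.~Long. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. JCSS, 1995.
\bibitem[Brukhim et al.(2022)]{brukhim} N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran, and A.~Yehudayoff. A characterization of multiclass learnability. FOCS, 2022.
\bibitem[Daniely et al.(2015)]{dsbs} A.~Daniely, S.~Sabato, S.~Ben-David, and S.~Shalev-Shwartz. Multiclass learnability and the ERM principle. JMLR, 2015.
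\bibitem[Daniely and Shalev-Shwartz(2014)]{ds} A.~Daniely and S.~Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.
\bibitem[Daskalakis and Golowich(2024)]{dg} C.~Daskalakis and N.~Golowich. Is efficient PAC learning possible with an oracle that responds ``yes'' or ``no''? COLT, 2024.
\bibitem[Hanneke(2012)]{hanneke} S.~Hanneke. Activized learning: Transforming passive to active with improved label complexity. JMLR, 2012.
\bibitem[Hanneke et al.(2026)]{hmm} S.~Hanneke, I.~Mehalel, and S.~Moran. Sample complexity of autoregressive reasoning: Chain-of-thought vs.\ end-to-end. arXiv:2604.12013, 2026.
\bibitem[Joshi et al.(2025)]{joshi} N.~Joshi, G.~Vardi, A.~Block, S.~Goel, Z.~Li, T.~Misiakiewicz, and N.~Srebro. A theory of learning with autoregressive chain of thought. COLT, 2025. arXiv:2503.07932.
\bibitem[Li(2026)]{li} Z.~Li. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423, 2026.
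\bibitem[Natarajan(1989)]{nat} B.~K.~Natarajan. On learning sets and functions. Machine Learning, 1989.
\bibitem[Pabbaraju(2026)]{pab} C.~Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
\end{thebibliography}

\appendix

\section{Background Results}\label{app:prelim}

We use two results from the literature. For prompts $x_1,\dots,x_n$, possibly repeated, a \emph{pattern} is a tuple $(\CoT f(x_i))_{i\le n}$ with $f\in\cF$.

\begin{proposition}[\citealp{li}, building on \citealp{pab}]\label{prop:li}
Let $V$ be a finite nonempty set of patterns on the same prompts, and let $V_{-i}$ be its projection omitting coordinate $i$. Then $\sum_i(|V|-|V_{-i}|)\le d\,|V|$.
\end{proposition}

\begin{proposition}[\citealp{alm}; \citealp{bchl}]\label{prop:bag}
Bagging has sample complexity $O((d_G+\log(1/\delta))/\varepsilon)$ and makes $O(\log(2T/\delta))$ calls to $\Cons$. Moreover, $d_G\le4.67N\log_2k$.
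\end{proposition}

We also need a version of the counting lemma of \citet{nat} for lists of different sizes.

\begin{lemma}\label{lem:count}
Let $Y_1,\dots,Y_n$ be finite sets of chains. The number of patterns in $\prod_iY_i$ is at most $\big(1+\sum_i\binom{|Y_i|}{2}\big)^N$.
\end{lemma}

\begin{proof}
A \emph{box} of a set $V$ of tuples is a set $I$ of coordinates, possibly empty, with a pair of distinct values for each $i\in I$, such that $V|_I$ contains the product of the pairs.

We claim that $V$ has at least $|V|$ boxes. This is clear when there are no coordinates. Otherwise split $V$ into slices according to its last coordinate. A box on the earlier coordinates that occurs in $j\ge1$ slices gives $1+\binom j2\ge j$ boxes of $V$, so the claim follows by induction.

Now take a box of a set of patterns. For each $i\in I$, the two chains first disagree after a common prefix $u_i$, where they have two distinct tokens. Every choice of these tokens is feasible, so $|I|\le N$. Counting the possible boxes gives the bound.
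\end{proof}

\section{Proofs for Section \ref{sec:menu}}\label{app:menu}

\subsection{Proof of Lemma \ref{lem:run}}

For the analysis, define an \emph{ideal run}. It follows the sampler, but it may also use deviations owned by $0$, and it requires freeness over $[t_j]\cup\{0\}$. Unless stated otherwise, $P_j$ and $t_j$ refer to the ideal run. The \emph{data} are $(M,z_0,\dots,z_n)$. A trajectory $(t_j,U_j)_{j\le q}$ is \emph{clean} if $0$ owns no element of $P_q$.

\paragraph{Symmetry.} All indices in $\{0,\dots,a_j+w\}$ belong to $[t_{j'}]\cup\{0\}$ for every $j'<j$. The joint law of the data and $P_{j-1}$ is therefore invariant under relabeling these indices. Likewise, the indices $0,\dots,w$ are symmetric through the last stage. Since $|P_q|\le N$,
\begin{equation}\label{eq:clean}
\P(\text{the ideal run is not clean})\le N/w .
\end{equation}

\paragraph{The effect of the test chain.} Let $Z(P,A)=\sum_U\theta^{|U|}$. The sum is over sets $U$ of at most $b$ deviations with owners in $\{0,\dots,n\}$, disjoint from $P$, such that $P\cup U$ is free over $A$. This quantity is nonincreasing in $A$. If $P$ is free over $A$, and $D$ is the total number of deviations, then
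\begin{equation}\label{eq:range}
1\le Z(P,A)\le(1+\theta D)^b .
\end{equation}
Define
\[
\ell_j=\log\frac{Z(P_{j-1},[t_j])}{Z(P_{j-1},[t_j]\cup\{0\})}\ge0,
\qquad \Lambda=\sum_{j=1}^q\ell_j .
\]
For $a_j\le t<a_j+w$, swapping the indices $0$ and $t+1$ shows that
\[
\E\log Z(P_{j-1},[t]\cup\{0\})=\E\log Z(P_{j-1},[t+1]).
\]
The variable $t_j$ is uniform and independent of the data and $P_{j-1}$. Averaging over it gives a telescoping sum:
\[
\E\ell_j=\frac1w\,\E\log\frac{Z(P_{j-1},[a_j])}{Z(P_{j-1},[a_j+w])}
\le\frac bw\,\E\log(1+\theta D)\le\frac{b\log R}{w}.
\]
Here we used \eqref{eq:range}, Jensen's inequality and $\E D=(n+1)\dev(M)$. Since $qb\le2N$,
\begin{equation}\label{eq:leak}
\E\Lambda\le 2N\log R/w .
\end{equation}

Fix the data. A clean ideal trajectory $\omega$ is also a possible trajectory of the real sampler. At stage $j$, the two runs give $U_j$ the same weight. The ideal normalizer is $Z(P_{j-1},[t_j]\cup\{0\})$, and the real normalizer is at most $Z(P_{j-1},[t_j])$. Hence
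\begin{equation}\label{eq:dom}
\P_{\rm real}(\omega\mid\text{data})\ge e^{-\Lambda(\omega)}\,\P_{\rm ideal}(\omega\mid\text{data})
\qquad\text{for every clean }\omega .
\end{equation}

\paragraph{Reaching a maximal set.} Call stage $j$ \emph{maximal} if no single deviation can be added to $P_j$ while keeping it free over $[t_j]\cup\{0\}$.

Fix the data, the earlier stages and $t_j$. Map each choice $U$ that has $|U|<b$ and is not maximal to an allowed choice with one more element. This map multiplies the weight by $\theta$, and each set has at most $b$ preimages. Such choices therefore have total probability at most $b/\theta$.

Since $qb>N\ge|P_q|$, some stage has $|U_j|<b$. Let $E'$ be the event that no stage is maximal. Then
\begin{equation}\label{eq:max}
\P(E'\mid\text{data})\le qb/\theta\le0.02 .
\end{equation}

\paragraph{Decoding.} Suppose that $z_0\in M(x_0)$ and that the real sampler follows a clean ideal trajectory. Consider stage $j$ and a pair $(u,y)\in\ex(z_0)$. Every system of $(P_j,[t_j])$ is feasible together with $\ex(z_0)$, so $y$ is admissible at $u$. The stage therefore outputs $z_0$ or abstains.

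Suppose that another token $a$ is admissible at $u$. Then $(0,u,y,a)$ is a deviation outside $P_j$. Once it is added, $0$ is an owner, so the systems over $[t_j]\cup\{0\}$ are those of $(P_j,[t_j])$ with $(u,y)$ or $(u,a)$ appended. All of these are feasible, so the stage is not maximal. Thus a maximal stage outputs $z_0$.

\paragraph{Part (i).} Let $B$ be the event that the ideal run is not clean or has $\Lambda>\beta\log R$. By \eqref{eq:clean}, \eqref{eq:leak} and Markov's inequality, $\P(B)\le3N/(\beta w)$. Applying Markov's inequality again, we have $z_0\in M(x_0)$ and $\P(B\mid\text{data})\le1/4$, except with probability $\miss(M)+12N/(\beta w)$.

For such data, sum \eqref{eq:dom} over the trajectories outside $B\cup E'$. By \eqref{eq:max}, the real run outputs $z_0$ with probability at least $R^{-\beta}(1-0.25-0.02)\ge R^{-\beta}/2$.

\paragraph{Part (ii).} Given the data, couple the real and ideal trajectories maximally. Let $E$ be the event that they differ or that the ideal one is not clean. By \eqref{eq:dom}, \eqref{eq:clean} and \eqref{eq:leak},
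\[
1-\P(E)\ge\E\big[e^{-\Lambda}\mathbf 1\{\text{clean}\}\big]\ge1-\E\Lambda-\frac Nw\ge1-\frac{3N\log R}{w}.
\]
The remaining assertions follow from \eqref{eq:max} and the decoding argument. \qed

\subsection{Proof of Lemma \ref{lem:round}}

Each run has at most $q$ outputs, so $|M'(x)|\le Jq$. For data satisfying Lemma~\ref{lem:run}(i), all $J$ runs miss $z_0$ with probability at most $(1-R^{-\beta}/2)^J\le1/w$. This gives the bound on $\miss(M')$.

Since $M'(x)\subseteq M(x)$, only the case $z_0\in M(x_0)$ contributes to $\sur(M')$. In that case a run contributes wrong chains only on its event $E$, and then at most $q$ of them. Summing over the runs gives the bound on $\sur(M')$. \qed

\subsection{Proof of Proposition \ref{prop:core}}

Put $K=kT/\eta\ge4$ and $h=2d/\gamma\ge2$. Let $C$ be a large absolute constant, chosen below, and set
\[
\rho_0=K,\qquad \rho_r=h^CK^{\gamma2^{-r}}\quad(r\ge1).
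\]
Every batch below consists of fresh chains. We first describe the learner for (i), and later add abort rules that bound its running time.

\paragraph{The rounds.} Let $M_0(x)$ contain all extensions of $x$ by $T$ tokens. This menu is never listed explicitly. It has $\miss(M_0)=0$ and $\dev(M_0)\le\eta\rho_0$.

Let $L$ be the least $r\ge1$ with $K^{\gamma2^{-r}}\le h$ or $2^r>N$. For $r=0,\dots,L-1$, obtain $M_{r+1}$ from $M_r$ by Lemma~\ref{lem:round}, with
\[
b_r=2^r,\qquad
\beta_r=\begin{cases}\gamma/8&r=0,\\ 1/8&r\ge1,\end{cases}\qquad
w_r=\left\lceil\frac{N2^{r/2}}{\beta_r\eta}\right\rceil,\qquad
R_r=1+\theta(n_r+1)\eta\rho_r .
\]
Here $n_r$, $q_r$ and $J_r$ denote the resulting values of $n$, $q$ and $J$. We claim that
\begin{equation}\label{eq:inv}
\sur(M_r)\le\eta\rho_r\quad\text{and}\quad|M_r(x)|\le\rho_r\ \text{ for all }x
\qquad(1\le r\le L).
\end{equation}

Assume that $\dev(M_r)\le\eta\rho_r$, which holds for $r=0$ and follows from \eqref{eq:inv} for $r\ge1$. Then Lemma~\ref{lem:round} applies in round $r$. Since $N/w_r\le\eta$, it suffices to show that $3J_rq_r\log R_r\le\rho_{r+1}$.

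We have $n_r\le h^{O(1)}/\eta$. Hence $R_r\le h^{O(1)}\rho_r$ and $\log w_r\le h^{O(1)}\log K$. Also $\log R_r\le R_r^{\beta_r}/\beta_r$. So, for an absolute constant $c$ that does not depend on $C$,
\[
3J_rq_r\log R_r\le h^c\rho_r^{2\beta_r}\log K\le h^{c+C/4}K^{\gamma2^{-r-2}}\log K .
\]
Because $2^r\le N$,
\[
\log K\le\frac{2^{r+2}}{\gamma}K^{\gamma2^{-r-2}}\le2hK^{\gamma2^{-r-2}}.
\]
Choosing $C$ with $3C/4\ge c+2$ proves \eqref{eq:inv}.

The probabilities of missing the true chain and the batch sizes both sum geometrically:
\[
\miss(M_L)\le13\eta\sum_{r\ge0}2^{-r/2}\le45\eta,\qquad
\sum_{r<L}n_r\le\sum_{r<L}\frac{3N}{2^r}\,w_r=O\!\left(\frac{N^2}{\gamma\eta}\right).
\]
Write $M=M_L$ and $\rho=\rho_L$. The learner finishes in one of two ways.

\paragraph{Ending A, when $K^{\gamma2^{-L}}>h$.} Draw $n=\lceil d/\eta\rceil$ chains, and keep those with $z_i\in M(x_i)$. Given a test prompt, let $V$ be the set of patterns on the kept prompts and the test prompt whose entries all lie in the corresponding menus.

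Put $V_0=V$. Let $V_{s+1}$ consist of the members of $V_s$ that have neighbors in $V_s$ in more than $2d$ directions. At most $2(|V_s|-|(V_s)_{-i}|)$ members of $V_s$ have a neighbor in direction $i$. By Proposition~\ref{prop:li}, every nonempty $V_s$ therefore loses a member. Define the \emph{rank} of $v\in V$ as the last $s$ with $v\in V_s$. Predict according to a pattern of highest rank among those that agree with the kept training chains, if there is one.

To bound the error, fix $M$ and the $n+1$ chains. Let each index $i$ with $z_i\in M(x_i)$ play the role of the test index. All these choices give the same $V$ and the same ranks, up to the order of the coordinates, and $V$ contains the true pattern. An error at $i$ requires the true pattern to have a neighbor in direction $i$ of at least its own rank. This happens for at most $2d$ indices. By exchangeability, the error probability is at most
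\[
\miss(M)+\frac{2d}{n+1}\le47\eta .
\]

\paragraph{Ending B, when $K^{\gamma2^{-L}}\le h$.} Now $\rho\le h^{C+1}$. Run the sampler once, with
\[
R=h^{C'},\qquad b=\lceil N/\log R\rceil,\qquad w=\lceil N\log R/\eta\rceil,
\]
and return the output of the first stage that does not abstain.

Here $q\le\log R+1$, so $n=O(N\log^2R/\eta)$. For a sufficiently large absolute constant $C'$ we have $R\ge1+\theta(n+1)\eta\rho$, and Lemma~\ref{lem:run}(ii) applies. The prediction is correct outside the union of two events. One is $E'$, whose probability given $z_0$ is at most $0.02$. The other has probability at most $\miss(M)+3\eta\le48\eta$.

The batch size is within the claimed bound, because
\[
N\log^2h\le N^2+\log^4(2d)+2N\log^2(1/\gamma)=O(d+N^2/\gamma).
\]

\paragraph{Aborts and reliability.} Abort if a batch given to the sampler has more than $R$ deviations, where $R$ is the value used for that batch. The expected number of deviations is at most $R/(100N)$, and there are at most $L+1\le2N$ such batches. This rule is triggered with probability at most $0.02$.

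In Ending A, also abort if the sum of $|M(x_i)|-1$ over the kept training chains exceeds $200d\rho$. The expectation of this sum is at most $n\eta\rho\le2d\rho$, so this has probability at most $0.01$. Both abort events are independent of the test prompt.

Apart from $E'$ and the aborts, either ending fails only on an event of probability at most $48\eta$. The prompts for which this event has conditional probability above $0.05$ have mass at most $960\eta$. On every other prompt, the failure probability is at most $0.05+0.02+0.03=0.1$. The learner is therefore $\eta$-reliable.

\paragraph{Oracle calls.} One run of the sampler examines at most $q(1+R)^b$ sets, and each needs at most $4^N$ calls. We bound $(1+R)^b$ in each case.
\begin{itemize}
\item In round $0$ it is $h^{O(1)}K$.
\item In a round $1\le r<L$ we have $h<K^{\gamma2^{-r}}$. Thus $1+R_r\le K^{O(\gamma2^{-r})}$, and $(1+R_r)^{b_r}\le K^{O(\gamma)}$.
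\item In Ending B it is at most $(2R)^{1+N/\log R}\le2R(2e)^N$.
\end{itemize}
Each round has $J_rq_r\le h^CK^{\gamma/2}$ stages in total. Computing the output of one stage on one prompt takes at most $kT2^N$ calls, given the previous menu on that prompt. Menus are evaluated only on the training prompts and the test prompt.

In Ending A, \eqref{eq:inv} and the abort rule give $\sum_i(|M(x_i)|-1)\le201d\rho$, including the test prompt. If the test menu is empty, there is nothing to compute. Otherwise, Lemma~\ref{lem:count} shows that every subset of the prompts has at most $(1+(201d\rho)^2)^N$ patterns within the menus. We can thus list $V$ one coordinate at a time, using $n(2d\rho)^{O(N)}$ calls. In this ending $2^L>N$, so $2d\le h<K^{\gamma/N}$ and $\rho\le K^{(C+1)\gamma/N}$. The listing therefore takes $nK^{O(\gamma)}$ calls.

The total is $2^{O(N)}K^{1+O(\gamma)}(h/\eta)^{O(1)}$ calls. The remaining work consists of sampling from explicit weighted lists and computing ranks in $V$, which takes polynomial time. This proves (i).

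\paragraph{Part (ii).} Take $\gamma=1$. Perform round $0$ with block size $b=N$ in place of $1$, and then apply Ending A with $M=M_1$ and $\rho=\rho_1$. The proof of \eqref{eq:inv} for $M_1$ and the reliability analysis are unchanged. The round has $q=2$, so it uses $O(N/\eta)$ chains and $(hK)^{O(N)}$ calls. Ending A uses $O(d/\eta)$ chains and $n(2d\rho_1)^{O(N)}=(hK)^{O(N)}$ calls. \qed

\section{Proofs for Section \ref{sec:results}}\label{app:main}

\subsection{From Reliability to High Confidence}

The next lemma adapts arguments of \citet{alm} and \citet{adenali}.

\begin{lemma}\label{lem:amp}
Let $\eta=\varepsilon/64000$, and let $\mathcal A$ be an $\eta$-reliable learner using $m_0$ chains. There is a learner with sample complexity $O(m_0+\log(2/\delta)/\varepsilon)$ that runs $O(\log(2/(\varepsilon\delta)))$ copies of $\mathcal A$.
\end{lemma}

\begin{proof}
Let $p=\varepsilon/64$, and let $m$ be the least even integer with $m\ge\max\{20m_0,\ 128\log(2/\delta)/\varepsilon\}$. Write $S_t=(z_1,\dots,z_t)$. For a list $S$, let $\mathcal A[S]$ denote $\mathcal A$ trained on $m_0$ uniform draws from $S$ with replacement. Say that $S$ \emph{covers} a chain if $\mathcal A[S]$ outputs that chain on its prompt with probability at least $0.8$.

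Fix any $t+1$ true chains with $t\ge m/2$, and apply reliability to the uniform distribution on them. For all but a fraction $p$ of the indices $i$, the success probability on $x_i$ is at least $0.9$. Index $i$ is drawn with probability at most $m_0/(t+1)\le0.1$. Conditional on its not being drawn, the draws are uniform on the other indices. Hence all but a fraction $p$ of the chains are covered by the other $t$.

All sums below run over $m/2\le t<m$. Let $X_t$ indicate that $S_t$ does not cover $z_{t+1}$, and let $e_t=\E[X_t\mid S_t]$. The multiset $S_{t+1}$ and the chains $z_{t+2},\dots,z_m$ determine all later $X_{t'}$. Given them, $X_t=1$ with probability at most $p$, by the preceding paragraph. Therefore
\[
\E e^{\sum X_t}\le(1+(e-1)p)^{m/2}\le e^{pm}.
\]
In the forward direction $\E[e^{-X_t}\mid S_t]\le e^{-e_t/2}$, so $\E e^{\sum(e_t/2-X_t)}\le1$. The Cauchy--Schwarz inequality gives $\E e^{\sum e_t/4}\le e^{pm/2}$. With probability at least $1-\delta/2$, it follows that
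\[
\frac2m\sum e_t\le4p+\frac{8\log(2/\delta)}{m}\le\frac\varepsilon8 .
\]
On this event, the chains that are not covered by more than a quarter of the lists $S_t$ have mass at most $\varepsilon/2$. On every other chain, $\mathcal A[S_t]$ with a uniformly random $t$ is correct with probability at least $0.6$.

Return the plurality vote of $\lceil50\log(4/(\varepsilon\delta))\rceil$ independent copies of this predictor. By Hoeffding's inequality, it errs on each of these other chains with probability at most $\varepsilon\delta/4$. By Markov's inequality, those errors have mass at most $\varepsilon/2$, except with probability $\delta/2$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:opt}}

For Theorem~\ref{thm:main}, let $\gamma'=c\gamma$ for a small absolute constant $c>0$.

If $k\le2^{N/\gamma'}$, use bagging. In this case $d_G=O(N^2/\gamma)$, and Proposition~\ref{prop:bag} gives both bounds.

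Otherwise $2^N<k^{\gamma'}$. Apply Lemma~\ref{lem:amp} to the learner of Proposition~\ref{prop:core}(i) with parameter $\gamma'$. The sample complexity is as claimed, and the number of calls is
\[
(kT)^{1+O(\gamma')}\poly(d/(\gamma\varepsilon))\log(2/\delta).
\]
For $c$ small enough, the exponent is at most $1+\gamma$. Each call contains at most $T$ pairs for each chain of one batch, and $O(N)$ further pairs.

For Theorem~\ref{thm:opt}, apply Lemma~\ref{lem:amp} to the learner of Proposition~\ref{prop:core}(ii). \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $n=\lfloor\log_2(k/(4Q+6))\rfloor\ge1$ and $s=2^n-1+n$. Then $s\le2^{n+1}\le k/(2Q+3)$.

\paragraph{The class.} Take $dn+1$ distinct nonempty prompts of equal length. One is a dummy, and the others form $d$ blocks of size $n$. Independently for each block $X$, draw $s$ distinct tokens uniformly at random: a token $y_x$ for each $x\in X$, and a tag $\tau_W$ for each nonempty $W\subseteq X$.

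A generator chooses one subset $W$ in each block, possibly empty. On a prompt $x$ in that block, it outputs $\tau_W$ if $x\in W$ and $y_x$ otherwise. On strings longer than the prompts, every generator repeats the last token. On all remaining strings, including the dummy, every generator outputs the same fixed token. The target $f_*$ chooses $W=\emptyset$ in every block, so its answer on $x$ is $y_x$.

A pseudo-cube can use only prompts from the blocks. If it used two prompts from one block, its projection to them would be a two-dimensional pseudo-cube. There, every value of a coordinate occurs in at least two tuples. A tag determines the whole block, so no tag could occur. This leaves a single tuple, a contradiction. The DS dimension is therefore at most $d$.

\paragraph{The oracle.} On a feasible query, the oracle chooses the largest consistent $W$ in each block. If the query uses a tag in that block, then $W$ is forced. Otherwise $W$ is the complement of the set of prompts constrained by the query.

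\paragraph{Unseen answers are hard to find.} Fix the training prompts, with underlying set $S$, and a test prompt $x\notin S$ in some block. In a block $X$, call the tokens $y_{x'}$ with $x'\in S$ and the tags $\tau_W$ with $W\supseteq X\setminus S$ \emph{visible}. Condition on all visible tokens and on the learner's coins. This fixes the training chains.

Let $\cF_{\rm vis}$ be the subclass in which $W\supseteq X\setminus S$ in every block. It is determined by the visible tokens. If the constraints of a query in some block use only visible tokens, the oracles for $\cF$ and $\cF_{\rm vis}$ treat that block identically. The two oracles can therefore differ only on a query that is feasible for $\cF$ and uses a non-visible token in some block.

Run the learner with the oracle for $\cF_{\rm vis}$. Its at most $Q$ queries and its answer on $x$ are now fixed. For each query that uses a non-visible token in a block, fix one such token. It is one of that block's $s$ drawn tokens with probability at most $s/(k-s)$. If it is not, the query is infeasible for both classes. The fixed answer equals $y_x$ with probability at most $1/(k-s)$. With the true oracle, the learner is thus correct on $x$ with probability at most
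\[
\frac{(Q+1)s}{k-s}\le\frac12 .
\]

\paragraph{The distribution.} Put mass $8\varepsilon$ uniformly on the $dn$ block prompts, and the rest on the dummy. Each block prompt is absent from the sample with probability at least $1-8\varepsilon m/(dn)\ge1/2$.

Let $Y$ be the contribution of the block prompts to the learner's error. Then $0\le Y\le8\varepsilon$ and $\E Y\ge2\varepsilon$, so $\P(Y>\varepsilon)\ge1/7$. This bound holds on average over the drawn tokens, and hence for some fixed choice of them. \qed

\end{document}
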